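# Weighted Cliques and Hopfield Networks: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Wysotzki stated that their Hopfield clique network never increases its energy, and that the local and global minima of the energy represent the maximal and the maximum weighted cliques. As printed, each of the three assertions has counterexamples. We give a short, self-contained proof of a corrected theorem. Descent holds at constant temperature under an eigenvalue bound. The local minima represent the maximal cliques if inhibition exceeds the total excitation of each unit and a positivity condition holds. The global minima then represent the maximum weighted cliques if the excitation is proportional to the objective.

## 1 Introduction

The *maximum weighted clique problem* (MWCP) asks for a set of pairwise adjacent vertices whose vertex and edge weights have the largest possible sum. In the method of Hopfield and Tank [4], such a problem is encoded in the energy of a recurrent network. Jagota [6] did this for unweighted cliques. Jain and Wysotzki [7] introduced a network for the MWCP, and their Theorem 3.1 asserts both energy descent and a correspondence between minima and cliques. They outline a proof and defer the details to a submitted manuscript, which we have not seen.

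Related energies have been studied in optimization. Mahdavi Pajouh, Balasundaram and Prokopyev [8] analyze a quadratic program on the unit cube for independent sets. Hosseinian, Fontes and Butenko [5] relate the optima of another quadratic program to edge-weighted cliques. Closest to the present setting are Alkhouri et al. [1], whose objective is the energy below with uniform weights. The bound in their Theorem 2 is the uniform case of our condition (I). Both [1] and the outline in [7] first show that all local minima are corners of the cube, and then determine which corners occur.

Our proof dispenses with the first of these stages. A perturbation of two coordinates shows that the support of a local minimum is a clique. One monotonicity observation then gives integrality and maximality together, and it also serves for the converse. The perturbation is the exchange of Motzkin and Straus [11]. Treating the support first is familiar for Bomze's regularized program on the simplex [2]; see [10] for a recent account. On the cube, a coordinate equal to 1 could block the exchange, and the point is that the inhibition bound excludes this. For descent we use the standard estimate for networks of bounded gain, in the manner of Golden [3] and of Marcus and Westervelt [9].

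We do not prove Theorem 3.1 of [7] verbatim, because it is false. We prove its three conclusions under corrected hypotheses, and show by examples why corrections are needed.

Section 2 fixes the notation. Section 3 contains the network, the theorem and its proof. Section 4 gives the counterexamples, and Section 5 sums up.

## 2 The Maximum Weighted Clique Problem

Let $Z$ be a simple graph on the vertices $1,\dots,n$, with vertex weights $z_{ii}>0$ and edge weights $z_{ij}=z_{ji}>0$. It is *normalized* if no weight exceeds 1. We write $N(i)$ for the set of neighbors of $i$. A *non-edge* is a pair of distinct non-adjacent vertices.

A *clique* is a vertex set containing no non-edge. It is *maximal* if it lies in no larger clique. For constants $\alpha_V,\alpha_E\ge0$, the weight of a clique $C$ is

$$\omega(C)=\alpha_V\sum_{i\in C}z_{ii}+\alpha_E\sum_{i,j\in C,\ i<j}z_{ij}. \tag{1}$$

A *maximum weighted clique* is one that maximizes $\omega$. Since edges in [7] are unordered pairs, we count each edge once. Counting it twice amounts to doubling $\alpha_E$ in (1) and in (5) below.

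The characteristic vector of $C$ is denoted by $\chi_C$, and the $i$-th unit vector by $e_i$. The *support* of a vector is the set of indices of its nonzero coordinates.

## 3 A Hopfield Clique Network

A *Hopfield clique network* (HCN) for $Z$ has one unit per vertex, external inputs $\theta_i\ge0$, and a symmetric weight matrix $W=(w_{ij})$ with zero diagonal. Edges are excitatory, $w_{ij}\ge0$, and non-edges are inhibitory, $w_{ij}=-w^-<0$. From an arbitrary initial activation $x(0)$, the network evolves by

$$x(t+1)=x(t)+Wo(t)+\theta, \tag{2}$$

$$o_i(t)=\min\{1,\max\{0,\,x_i(t)/\tau_t\}\}, \tag{3}$$

where $\tau_t>0$ is the *temperature*. Its energy is

$$E(o)=-\tfrac12\,o^{\mathsf T}Wo-\theta^{\mathsf T}o,\qquad o\in[0,1]^n. \tag{4}$$

Minima are always taken relative to this cube, and $E(t)$ abbreviates $E(o(t))$.

Let $s=\max_i\big(\theta_i+\sum_{j\in N(i)}w_{ij}\big)$ be the largest excitation that a unit can receive. We use an inhibition condition and a positivity condition:

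- **(I)** $w^->s$.
- **(P)** Either all $\theta_i$ are positive, or $w_{ij}>0$ on all edges and $Z$ has no isolated vertex.

The network is *proportional* if, for some $w^+>0$,

$$\theta_i=\alpha_Vz_{ii}\,w^+\ \text{ on vertices},\qquad w_{ij}=\alpha_Ez_{ij}\,w^+\ \text{ on edges}. \tag{5}$$

**Theorem 3.1** *Every* HCN *for a weighted graph $Z$ has the following properties.*

1. *If $\tau_{t+1}=\tau_t=\tau$ and $W+2\tau I$ is positive semidefinite, then $E(t+1)\le E(t)$.*
2. *Under* (I) *and* (P)*, the local minima of $E$ are exactly the vectors $\chi_C$ of the maximal cliques $C$. All of them are strict.*
3. *Under* (I)*,* (P) *and* (5)*, the global minima of $E$ are exactly the vectors $\chi_C$ of the maximum weighted cliques $C$.*

**Proof:** Put $h=Wo+\theta$. Expanding (4) gives

$$E(o+\Delta)-E(o)=-h^{\mathsf T}\Delta-\tfrac12\Delta^{\mathsf T}W\Delta. \tag{6}$$

*Part 1.* Take $o=o(t)$ and $\Delta=o(t+1)-o(t)$, so that $h=x(t+1)-x(t)$. The transfer function (3) is nondecreasing with Lipschitz constant $1/\tau$, hence $h_i\Delta_i\ge\tau\Delta_i^2$ for all $i$. By (6),

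$$E(t+1)-E(t)\le-\tfrac12\Delta^{\mathsf T}(W+2\tau I)\Delta\le0.$$

*Part 2.* We make two observations.

**(a)** *If $\{i,j\}$ is a non-edge and $o_j>s/w^-$, then lowering $o_i$ strictly lowers $E$.*

Indeed, $E$ is affine in $o_i$ with slope $-h_i\ge w^-o_j-s>0$.

**(b)** *If $o\ne\chi_C$ is supported in a maximal clique $C$, then $E$ strictly decreases along the segment from $o$ to $\chi_C$.*

On this segment the inhibitory terms vanish and no coordinate decreases, so no term of $E$ increases. Choose $i\in C$ with $o_i<1$. By (P), either $\theta_i>0$, or $w_{ij}>0$ for some other $j\in C$. The corresponding term $-\theta_io_i$ or $-w_{ij}o_io_j$ strictly decreases, since $o_i$ strictly increases and $o_j$ is positive after the starting point.

Now let $o$ be a local minimum, and suppose that its support contains a non-edge $\{i,j\}$. By (a) and (I), both $o_i$ and $o_j$ are at most $s/w^-<1$. So the two points $o\pm\varepsilon(e_i-e_j)$ lie in the cube for small $\varepsilon>0$. By (6), their mean energy is $E(o)-w^-\varepsilon^2$, a contradiction. The support therefore lies in a maximal clique $C$, and (b) forces $o=\chi_C$.

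Conversely, let $C$ be a maximal clique. By (I), the points with $o_j>s/w^-$ for all $j\in C$ form a neighborhood of $\chi_C$. From such a point, set the coordinates outside $C$ to zero one at a time, and then move straight to $\chi_C$. Every vertex outside $C$ has a non-neighbor in $C$, so by (a) and (b) each move that changes the point lowers $E$. Hence $\chi_C$ is a strict local minimum.

*Part 3.* The energy attains its minimum on the cube, and by Part 2 only at characteristic vectors of cliques. By (5), every clique $C$ satisfies $E(\chi_C)=-w^+\omega(C)$. The claim follows. □

We now turn to the parameters of [7]. Let $Z$ be normalized and $\alpha_V,\alpha_E\in[0,1]$. Let $\deg_E$ and $\deg_I$ be the maximum degrees of $Z$ and of its complement, and put $\theta^*=\alpha_V\max_iz_{ii}$. The *original setting* uses (5), except that $w_{ij}=w^+$ on all edges when $\alpha_E=0$. It requires

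$$0<w^+<\frac{2}{n+\deg_I(\deg_E-1)},\qquad w^->\deg_E\,w^++\theta^*. \tag{7}$$

For this setting and arbitrary temperatures $\tau_t\ge1$, Theorem 3.1 of [7] makes three assertions:

- **(A1)** $E(t+1)\le E(t)$ at every step.
- **(A2)** The local minima correspond bijectively to the maximal cliques.
- **(A3)** The global minima correspond bijectively to the maximum weighted cliques.

**Corollary 3.2** *Consider the original setting for a graph with at least one edge.*

1. *The energy does not increase at any step with $\tau_{t+1}=\tau_t\ge\frac12(\deg_Ew^++\deg_Iw^-)$.*
2. (A2) *holds if and only if $\alpha_V>0$ or $Z$ has no isolated vertex.*
3. (A3) *holds whenever $\alpha_E>0$.*

**Proof:** The absolute row sums of $W$ are at most $r=\deg_Ew^++\deg_Iw^-$. From $2|\Delta_i\Delta_j|\le\Delta_i^2+\Delta_j^2$ we get $\Delta^{\mathsf T}W\Delta\ge-r\|\Delta\|^2$, so Part 1 of the theorem gives the first claim.

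Since $\deg_E\ge1$ and $n\ge2$, (7) gives $w^+<1$. Thus $s\le(\deg_E+\theta^*)w^+<w^-$, which is (I). If $\alpha_V>0$ or no vertex is isolated, then (P) holds. Part 2 then gives (A2), and Part 3 gives (A3) when $\alpha_E>0$.

There remains the case of $\alpha_V=0$ with isolated vertices. Here (A2) fails by Example 4.4. For (A3), let $\alpha_E>0$. A global minimum has negative energy, and its support is a clique by the exchange argument, which does not use (P). So it vanishes on the isolated vertices. Maximum weighted cliques avoid these vertices too. Delete them and apply Part 3. □

With different bounds, all three conclusions hold down to temperature 1, and the case $\alpha_E=0$ is included.

**Corollary 3.3** *Let $Z$ be normalized and $\alpha_V,\alpha_E\in[0,1]$. Suppose that $\alpha_V>0$, or that $\alpha_E>0$ and no vertex is isolated. Let the network be proportional, with*

$$w^->(\deg_E+\theta^*)\,w^+,\qquad \deg_Ew^++\deg_Iw^-\le2. \tag{8}$$

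*Then* (A2) *and* (A3) *hold, and* (A1) *holds at every constant temperature $\tau\ge1$. If the right-hand side of* (2) *is multiplied by $\tau_{t+1}/\tau_t$, then* (A1) *holds for every schedule with $\tau_t\ge1$.*

**Proof:** Condition (P) holds by assumption, and the first inequality in (8) gives (I). The second gives $r\le2$, so $W+2\tau I$ is positive semidefinite for $\tau\ge1$. Hence Theorem 3.1 applies. Under the rescaled rule, $o(t+1)$ is the output that (2) would produce from $x(t)$ if the temperature stayed at $\tau_t$. So Part 1 applies to each step. □

These results concern the energy. They do not say that every trajectory converges to a clique.

## 4 Counterexamples

All examples use the original setting and satisfy (7).

For the first two, let $Z$ be the 5-cycle with unit weights, and let $\alpha_V=\alpha_E=1$. Then (7) reads $0<w^+<2/7$ and $w^->2w^++1$. There are five edges and five non-edges, so on multiples of the all-ones vector $\mathbf 1$ we have

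$$E(u\mathbf 1)=5\big((w^--w^+)u^2-w^+u\big). \tag{9}$$

**Example 4.1** *(A1) fails at constant temperature.* Let $\tau_t=1$ and $x(0)=0$. Then $o(1)=w^+\mathbf 1$, and

$$E(1)=5(w^+)^2(w^--w^+-1)>0=E(0).$$

This happens for every pair $w^+,w^-$ allowed by (7). In particular, (7) does not imply the positive definiteness of $W+\tau I$ on which the outline in [7] relies.

**Example 4.2** *(A1) fails under annealing, however high the temperatures are.* The quadratic (9) has its unique minimum at $u_0=w^+/(2w^--2w^+)\in(0,1)$, and $W(u_0\mathbf 1)+\theta=0$. Start from $x(0)=\tau_0u_0\mathbf 1$, so that $x(1)=x(0)$. If $\tau_1\ne\tau_0$, then $o(1)=u\mathbf 1$ with $u\ne u_0$, and therefore $E(1)>E(0)$. Only $w^->2w^+$ was used. Hence the rescaling in Corollary 3.3 cannot simply be omitted.

**Example 4.3** *(A3) fails for $\alpha_E=0$.* Take $\alpha_V=1$ and $\alpha_E=0$, as in the experiments of [7]. Let $Z$ have four vertices of weights $\frac14,\frac14,1,1$ and the single edge $\{1,2\}$. The maximal cliques are listed in Table 1. There are two maximum weighted cliques, but by Part 2 of Theorem 3.1 the only global minimum is $\chi_{\{1,2\}}$.

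| $C$ | $\omega(C)$ | $E(\chi_C)$ |
|---|---|---|
| $\{1,2\}$ | $1/2$ | $-3w^+/2$ |
| $\{3\}$ | $1$ | $-w^+$ |
| $\{4\}$ | $1$ | $-w^+$ |

Table 1: Weights and energies in Example 4.3.

**Example 4.4** *(A2) fails if $\alpha_V=0$ and some vertex $k$ is isolated.* Here $s\le\deg_Ew^+<w^-$, and $E(\lambda e_k)=0$ for all $\lambda\in[0,1]$. By observation (a), $E(o)\ge E(o_ke_k)=0$ whenever $o_k>s/w^-$. So the infinitely many points $\lambda e_k$ with $s/w^-<\lambda\le1$ are all local minima.

**Example 4.5** *(A2) and (A3) can fail if there is no edge.* Take two isolated vertices of weight 1, with $\alpha_V=\alpha_E=1$. Then (7) allows $w^+=\frac32$ and $w^-=\frac54$, which violate (I). The energy $\frac54o_1o_2-\frac32(o_1+o_2)$ strictly decreases in each coordinate. Its only local minimum is $(1,1)$, whose support is not a clique.

## 5 Conclusion

Under conditions (I) and (P), the local minima of the clique energy are determined by one exchange of two coordinates and two monotonicity observations. No preliminary reduction to the corners of the cube is needed. For proportional networks, the global minima follow by evaluating the energy on cliques.

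For graphs with an edge, the correspondences claimed in [7] are valid with the original parameters, with two exceptions: the local one fails when $\alpha_V=0$ and a vertex is isolated, and the global one can fail when $\alpha_E=0$. The descent claim becomes valid once the weights are bounded relative to the temperature, and the temperature is either held fixed or changed together with the activations.

## Appendix: Parameter Setting

| | Original setting [7] | Corollary 3.3 |
|---|---|---|
| Edge connections for $\alpha_E=0$ | $w^+$ | $0$ |
| Lower bound | $w^->\deg_Ew^++\theta^*$ | $w^->(\deg_E+\theta^*)w^+$ |
| Upper bound | $w^+<2/(n+\deg_I(\deg_E-1))$ | $\deg_Ew^++\deg_Iw^-\le2$ |
| Activations under annealing | not rescaled | multiplied by $\tau_{t+1}/\tau_t$ |

The bounds (8) can be met for every normalized graph by taking $w^+=1/n^2$ and $w^-=2/n$. Indeed, $(\deg_E+\theta^*)w^+\le1/n<w^-$, and $\deg_Ew^++\deg_Iw^-\le1/n+2(n-1)/n<2$.
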